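# RIP-Based Bounds on the Number of Iterations of Covariance-Assisted Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract**—Covariance-Assisted Matching Pursuit (CAMP) replaces the least squares step of orthogonal matching pursuit (OMP) by an estimate that uses a prior mean and covariance. OMP finds every atom of a $K$-sparse signal within $O(K)$ iterations when the restricted isometry constant (RIC) is a small constant. We show that CAMP does not, even without noise and with a prior mean equal to the signal. For each fixed $0<\delta<1/\sqrt2$, we construct sensing matrices with RIC at most $\delta$ and covariances for which CAMP needs at least of order $K^{\alpha_-}$ iterations, where $\alpha_->1$. Conversely, for every $\delta<1$ and every positive definite covariance, $n=O(K^{\alpha_+})$ iterations reduce the error to the level of the noise plus the prior mismatch, provided that the RIC of order $n+K$ is at most $\delta$. Both exponents equal $1+2\delta/\pi+O(\delta^2)$. With an exact mean and no noise, the worst-case number of iterations is $O(K)$ if and only if $\delta=O(1/\log K)$.

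**Index Terms**—Sparse recovery, Covariance-Assisted Matching Pursuit (CAMP), restricted isometry property (RIP), number of iterations.

## I. INTRODUCTION

In sparse recovery, one observes

$$\mathbf y=\mathbf A\mathbf x^*+\mathbf e \tag{1}$$

and seeks the vector $\mathbf x^*\in\mathbb R^N$, which has $K$ nonzero entries. The sensing matrix $\mathbf A\in\mathbb R^{M\times N}$ is known, and $\mathbf e$ is noise.

Adler [1] introduced CAMP to exploit a prior mean and covariance of the coefficients. Wang, Li, Rencker, Wang and Gu [2] gave conditions for CAMP to recover the support in exactly $K$ iterations, and Ge et al. [3] relaxed them. The guarantee of [2] places no restriction on the covariance, but it needs an RIC of order $1/\sqrt K$. This order cannot be improved for $K$ iterations, because CAMP and OMP make the same first selection [4].

For OMP, extra iterations remove this obstacle. Zhang [5] proved that $30K$ iterations suffice under a constant RIC. It is natural to expect the same of CAMP when the prior mean is accurate. In this paper, we ask whether that is so: *how many iterations does CAMP need, in the worst case over covariances?*

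Let $n^*(K,\delta)$ be the least $n$ with the following property. Whenever $\mathbf A$ has unit-norm columns and RIC of order $n+K$ at most $\delta$, the noise is zero, and the prior mean is $\mathbf x^*$, the first $n$ atoms selected by CAMP include the support, for every positive definite covariance. We prove that, for $0<\delta<1/\sqrt2$,

$$c(\delta)K^{\alpha_-}\le n^*(K,\delta)\le C(\delta)K^{\alpha_+}, \tag{2}$$

where $c(\delta),C(\delta)>0$ and

$$\alpha_\pm=\frac1{1-\gamma_\pm},\qquad \gamma_-=\frac2\pi\cdot\frac{\delta}{1+\delta},\qquad \gamma_+=\frac2\pi\arcsin\delta. \tag{3}$$

At $\delta=1/3$, where OMP needs at most $30K$ iterations, the exponent for CAMP thus lies between $1.18$ and $1.28$. We also prove that $n^*(K,\delta)=O(K)$ if and only if $\delta=O(1/\log K)$.

The upper bound holds for all $\delta<1$ and is stable under noise and prior error. The lower bounds persist, with high probability, for a correctly specified Gaussian model with small noise. To our knowledge, these are the first RIP-based bounds for CAMP beyond $K$ iterations.

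## II. PRELIMINARY

### A. Notations

The columns $\mathbf a_j$ of $\mathbf A$, called atoms, have unit norm. We write $\Omega=\operatorname{supp}(\mathbf x^*)$ and call an atom correct if its index is in $\Omega$, and wrong otherwise. For an index set $S$, the symbol $\mathbf A_S$ denotes a column submatrix, $\mathbf x_S$ a subvector, and $\boldsymbol\Lambda_S$ a principal submatrix of a covariance $\boldsymbol\Lambda$. The norm $\|\cdot\|$ is the $\ell_2$ norm or the operator norm, $\mathrm i=\sqrt{-1}$, and $\log$ is the natural logarithm.

The numerical range of a square matrix is $\mathcal W(\mathbf Y)=\{\mathbf u^H\mathbf Y\mathbf u:\|\mathbf u\|=1\}$, with $\mathbf u$ complex. We put $\Sigma_\theta=\{\zeta\neq0:|\arg\zeta|\le\theta\}$.

### B. OMP and RIP-based Analysis

For $k\le N$, the RIC of order $k$ is

$$\delta_k=\max_{|S|\le k}\|\mathbf A_S^T\mathbf A_S-\mathbf I\|. \tag{4}$$

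OMP recovers $\mathbf x^*$ stably in $30K$ iterations if $\delta_{31K}\le1/3$ [5]. Wang and Shim [6] reduced the noiseless count to $\lceil2.8K\rceil$ under a smaller constant RIC, and a simplified proof of the $O(K)$ bound appears in [7].

These proofs use the fact that the squares of the selected correlations sum to at most the residual energy. This fails for CAMP. A similar loss of orthogonality occurs in Galerkin methods for indefinite problems. There, Feischl [8] proved that the loss over $k$ steps is at most a power of $k$ with exponent below one. Gantumur [9] gave an explicit exponent and examples of power growth. We borrow this idea and obtain the exponent that we need from the next two lemmas.

**Lemma 1** (Crouzeix and Palencia [10]). If $\varphi$ is holomorphic in a neighborhood of $\mathcal W(\mathbf Y)$, then $\|\varphi(\mathbf Y)\|\le(1+\sqrt2)\max_{\mathcal W(\mathbf Y)}|\varphi|$.

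**Lemma 2.** Let $\mathbf Y$ be a $k\times k$ matrix with spectral radius $\varrho$. If $\mathcal W(\mathbf Y)\subset\Sigma_\theta$ with $0<\theta<\pi/2$, then $\|\mathbf Y\|\le10\varrho k^{2\theta/\pi}$.

*Proof:* Assume $\varrho=1$ and take $2\theta/\pi<a<1$. The map $\omega=\zeta^{1/a}$ sends $\Sigma_\theta$ into the open right half-plane. Let $\omega_1,\dots,\omega_k$ be the images of the eigenvalues, and put

$$\Phi(\omega)=\prod_{j=1}^k\frac{\omega-\omega_j}{\omega+\overline{\omega_j}}.$$

On that half-plane, each factor has modulus at most $1$ and differs from $1$ by at most $2/|\omega+\overline{\omega_j}|$. Since $|\omega_j|\le1$, we get $|1-\Phi(\omega)|\le\min\{2,4k/|\omega|\}$.

Hence $\varphi(\zeta)=\zeta(1-\Phi(\zeta^{1/a}))$ is bounded by $2(2k)^a\le4k^a$ on $\Sigma_\theta$. The Cayley–Hamilton theorem gives $\Phi(\mathbf Y^{1/a})=\mathbf 0$, so $\varphi(\mathbf Y)=\mathbf Y$. Apply Lemma 1 and let $a\downarrow2\theta/\pi$. ∎

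### C. Covariance-Assisted Matching Pursuit (CAMP)

CAMP takes a mean $\boldsymbol\mu\in\mathbb R^N$, a positive definite covariance $\boldsymbol\Lambda\in\mathbb R^{N\times N}$ and a noise parameter $\sigma>0$. The last two enter only through $\boldsymbol\Gamma=\boldsymbol\Lambda/\sigma^2$. On the selected set $S=\Omega^t$, the estimate is

$$\mathbf x^t=(\mathbf A_S^T\mathbf A_S+\boldsymbol\Gamma_S^{-1})^{-1}(\mathbf A_S^T\mathbf y+\boldsymbol\Gamma_S^{-1}\boldsymbol\mu_S). \tag{5}$$

Its extension by zeros is $\hat{\mathbf x}^t\in\mathbb R^N$. As in [2], no atom is selected twice.

**Algorithm 1** CAMP with $n$ iterations

1. Set $\Omega^0=\emptyset$ and $\mathbf r^0=\mathbf y$.
2. For $t=1,\dots,n$:
   - Choose $j\notin\Omega^{t-1}$ maximizing $|\mathbf a_j^T\mathbf r^{t-1}|$, with ties broken arbitrarily.
   - Set $\Omega^t=\Omega^{t-1}\cup\{j\}$, compute (5), and set $\mathbf r^t=\mathbf y-\mathbf A\hat{\mathbf x}^t$.
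3. Return $\Omega^n$ and $\hat{\mathbf x}^n$.

## III. ANALYSIS OF CAMP

We start from the identity [2, Eq. (19)], which says that (5) is equivalent to

$$\mathbf x^t=\boldsymbol\mu_S+\boldsymbol\Gamma_S\mathbf p^t,\qquad \mathbf p^t=\mathbf A_S^T\mathbf r^t. \tag{6}$$

Throughout this section, $\delta_{n+K}\le\delta$ with $0<\delta<1$. We measure the noise and the prior mismatch by

$$\epsilon=\max_{|S|\le n+K}\|\mathbf A_S^T\mathbf e\|,\qquad 
\eta=\max_{|S|\le n}\|(\mathbf I+\boldsymbol\Gamma_S)^{-1/2}(\mathbf x^*-\boldsymbol\mu)_S\|, \tag{7}$$

and put $\nu=\epsilon+\eta$. The mismatch includes indices outside $\Omega$, since wrong atoms may now be selected. It satisfies

$$\eta\le\min\{\|\mathbf x^*-\boldsymbol\mu\|,\ \sigma\|\boldsymbol\Lambda^{-1/2}(\mathbf x^*-\boldsymbol\mu)\|\},$$

so it is small if the mean is accurate or the prior is diffuse. Finally, let

$$T_t=\Omega\setminus\Omega^t,\qquad R_t=\|\mathbf x^*_{T_t}\|,\qquad c_t=\max_{j\notin\Omega^t}|\mathbf a_j^T\mathbf r^t|.$$

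The first lemma bounds the selected correlation $c_t$ from below.

**Lemma 3.** For $t\le n$ and every $T'\subseteq T_t$,

$$(1-\delta)\|\mathbf x^*-\hat{\mathbf x}^t\|\le\sqrt{|T'|}\,c_t+3\big(\|\mathbf x^*_{T_t\setminus T'}\|+\nu\big). \tag{8}$$

*Proof:* Write $\mathbf h=\mathbf x^*-\hat{\mathbf x}^t$, $S=\Omega^t$, $\mathbf p=\mathbf p^t$ and $\varrho=\|\mathbf x^*_{T_t\setminus T'}\|$. By (6) and (7),

$$\mathbf h_S^T\mathbf p\le\eta\sqrt{\|\mathbf p\|^2+\mathbf p^T\boldsymbol\Gamma_S\mathbf p}-\mathbf p^T\boldsymbol\Gamma_S\mathbf p\le\eta\|\mathbf p\|+\eta^2/4.$$

Also, $\|\mathbf A_{S\cup\Omega}^T\mathbf r^t\|\le2\|\mathbf h\|+\epsilon$. Split the first term of $\|\mathbf A\mathbf h\|^2=\mathbf h^T\mathbf A^T\mathbf r^t-\mathbf h^T\mathbf A^T\mathbf e$ over $T'$, $T_t\setminus T'$ and $S$. This gives

$$\begin{aligned}(1-\delta)\|\mathbf h\|^2&\le\sqrt{|T'|}\,c_t\|\mathbf h\|+(\varrho+\eta)(2\|\mathbf h\|+\epsilon)+\eta^2/4+\epsilon\|\mathbf h\|\\&\le\sqrt{|T'|}\,c_t\|\mathbf h\|+2(\varrho+\nu)\|\mathbf h\|+(\varrho+\nu)^2.\end{aligned}$$

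If $\|\mathbf h\|>\varrho+\nu$, divide by $\|\mathbf h\|$. Otherwise (8) is immediate. ∎

The second lemma replaces the energy argument for OMP. Its constant and exponent do not depend on the covariance.

**Lemma 4.** For $0\le t_0<t_0+k\le n$,

$$\sum_{t=t_0}^{t_0+k-1}c_t^2\le\frac{3000}{(1-\delta)^2}\,k^{\gamma_+}(R_{t_0}+\nu)^2. \tag{9}$$

*Proof:* Number the elements of $S=\Omega^{t_0+k}$ in their order of selection, and let $\mathbf P_t$ project onto the first $t$ coordinates. Extend $\mathbf p^t$ by zeros to $S$. Put $\mathbf G=\mathbf A_S^T\mathbf A_S=\mathbf I+\boldsymbol\Delta$ and

$$\mathbf z^t=\hat{\mathbf x}^t_S-\mathbf P_{t_0}\mathbf x^*_S,\qquad 
\mathbf m=\boldsymbol\mu_S-\mathbf P_{t_0}\mathbf x^*_S,\qquad
\mathbf b=\mathbf A_S^T(\mathbf A_{T_{t_0}}\mathbf x^*_{T_{t_0}}+\mathbf e).$$

For $t_0\le t\le t_0+k$, we have $\mathbf A_S^T\mathbf r^t=\mathbf b-\mathbf G\mathbf z^t$, and (6) becomes

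$$\mathbf p^t=\mathbf P_t(\mathbf b-\mathbf G\mathbf z^t),\qquad \mathbf z^t=\mathbf P_t(\mathbf m+\boldsymbol\Gamma_S\mathbf p^t). \tag{10}$$

We first absorb the covariance into a contraction. Cholesky factorization gives an upper triangular $\mathbf V$ with $\mathbf V\mathbf V^T=(\mathbf I+\boldsymbol\Gamma_S)^{-1}$, so $\|\mathbf V\|\le1$. Define

$$\mathbf B=\begin{bmatrix}\mathbf I+\boldsymbol\Delta&-\boldsymbol\Delta\mathbf V\\ \mathbf V^T\boldsymbol\Delta&\mathbf I-\mathbf V^T\boldsymbol\Delta\mathbf V\end{bmatrix},\quad
\mathbf u^t=\begin{bmatrix}\mathbf z^t+\mathbf p^t\\ \mathbf V^{-1}\mathbf p^t\end{bmatrix},\quad
\mathbf f=\begin{bmatrix}\mathbf b\\ \mathbf V^T(\mathbf b-\mathbf m)\end{bmatrix}.$$

Using $\mathbf V^{-1}=\mathbf V^T(\mathbf I+\boldsymbol\Gamma_S)$, we find

$$\mathbf f-\mathbf B\mathbf u^t=\begin{bmatrix}\mathbf s_1\\ \mathbf V^T(\mathbf s_1+\mathbf s_2)\end{bmatrix},\qquad
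\begin{aligned}\mathbf s_1&=\mathbf b-\mathbf G\mathbf z^t-\mathbf p^t,\\ \mathbf s_2&=\mathbf z^t-\mathbf m-\boldsymbol\Gamma_S\mathbf p^t.\end{aligned}$$

Let $\mathcal E_t$ be the space of vectors whose two blocks are both supported on the first $t$ coordinates. Let $\boldsymbol\xi_t$ be the $(t+1)$-th coordinate vector of the first block. By (10) and the triangularity of $\mathbf V$, for $t_0\le t<t_0+k$,

$$\mathbf u^t\in\mathcal E_t,\qquad \mathbf f-\mathbf B\mathbf u^t\perp\mathcal E_t,\qquad |\boldsymbol\xi_t^T(\mathbf f-\mathbf B\mathbf u^t)|=c_t. \tag{11}$$

Next we locate the numerical range of $\mathbf B$. We have $\|\mathbf B\|\le1+2\delta\le3$. For a complex vector $\mathbf u=(\mathbf v,\mathbf q)$,

$$\operatorname{Re}\mathbf u^H\mathbf B\mathbf u=\mathbf v^H(\mathbf I+\boldsymbol\Delta)\mathbf v+\|\mathbf q\|^2-(\mathbf V\mathbf q)^H\boldsymbol\Delta\mathbf V\mathbf q\ge(1-\delta)\|\mathbf u\|^2. \tag{12}$$

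Let $\theta=\arcsin\delta$. Since $\|\boldsymbol\Delta(\mathbf I-\boldsymbol\Delta^2)^{-1/2}\|\le\tan\theta$,

$$\begin{aligned}|\operatorname{Im}\mathbf u^H\mathbf B\mathbf u|&\le2|\mathbf v^H\boldsymbol\Delta\mathbf V\mathbf q|\\&\le\tan\theta\,\big(\mathbf v^H(\mathbf I+\boldsymbol\Delta)\mathbf v+(\mathbf V\mathbf q)^H(\mathbf I-\boldsymbol\Delta)\mathbf V\mathbf q\big)\\&\le\tan\theta\,\operatorname{Re}\mathbf u^H\mathbf B\mathbf u.\end{aligned}$$

Thus $\mathcal W(\mathbf B)\subset\Sigma_\theta$.

By (12), the compression of $\mathbf B$ to $\mathcal E_t$ has an inverse of norm at most $1/(1-\delta)$. So there is a vector $\mathbf w_t\in\boldsymbol\xi_t+\mathcal E_t$ with $\mathbf B^T\mathbf w_t\perp\mathcal E_t$ and $\|\mathbf w_t\|\le4/(1-\delta)$. By (11),

$$|\mathbf w_t^T\mathbf f|=|\mathbf w_t^T(\mathbf f-\mathbf B\mathbf u^t)|=c_t.$$

Let $\mathbf W$ have the linearly independent columns $\mathbf w_{t_0},\dots,\mathbf w_{t_0+k-1}$. The matrix $\mathbf Y=\mathbf W^T\mathbf B\mathbf W$ has numerical range in $\Sigma_\theta$. It is triangular, because $\mathbf w_{t'}\in\mathcal E_t$ for $t'<t$. Its diagonal entries $\mathbf w_t^T\mathbf B\boldsymbol\xi_t$ have modulus at most $12/(1-\delta)$. Hence (12) and Lemma 2 give

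$$(1-\delta)\|\mathbf W\|^2\le\|\mathbf Y\|\le\frac{120\,k^{\gamma_+}}{1-\delta}.$$

Finally, $\|\mathbf b\|\le2R_{t_0}+\epsilon$ and $\|\mathbf V^T\mathbf m\|\le R_{t_0}+\eta$, so $\|\mathbf f\|\le5(R_{t_0}+\nu)$. The sum in (9) equals $\|\mathbf W^T\mathbf f\|^2$, and the claim follows. ∎

## IV. SIGNAL AND SUPPORT RECOVERY VIA CAMP

We now combine the two lemmas. The following constants have not been optimized:

$$\ell=\Big\lceil\log_2\frac{24}{1-\delta}\Big\rceil,\qquad D=\frac{10^5\,\ell}{(1-\delta)^4}.$$

### A. $\ell_2$ Bounded Noise

**Theorem 1.** Let $0<\delta<1$, and suppose that

$$n\ge(DK)^{\alpha_+},\qquad \delta_{n+K}\le\delta. \tag{13}$$

Then, for every mean and every positive definite covariance, CAMP satisfies

$$\|\mathbf x^*_{\Omega\setminus\Omega^n}\|\le\frac{12(\epsilon+\eta)}{1-\delta},\qquad 
\|\mathbf x^*-\hat{\mathbf x}^n\|\le\frac{39(\epsilon+\eta)}{(1-\delta)^2}. \tag{14}$$

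If, in addition, $\|\mathbf e\|\le\epsilon_1$ and

$$\min_{i\in\Omega}|x_i^*|>\frac{78(\sqrt2\,\epsilon_1+\eta)}{(1-\delta)^2}, \tag{15}$$

then the $K$ entries of $\hat{\mathbf x}^n$ of largest magnitude are exactly those indexed by $\Omega$.

*Proof:* Suppose that $R_n>12\nu/(1-\delta)$. We group the iterations by scale, in the spirit of [5], [7].

Say that a time $t\in\{0,\dots,n\}$ has level $l$ if $2^{-l-1}R_0<R_t\le2^{-l}R_0$. Since $R_t$ is nonincreasing, the times $t<n$ of level $l$ are consecutive. Let $n_l$ be their number.

Give each $i\in\Omega$ the level of the last time $t\le n$ at which $i\in T_t$. Let $K_l$ count the indices whose level lies in $[l,l+\ell)$. Then $\sum_lK_l\le\ell K$.

Fix a time $t<n$ of level $l$. Every index in $T_t$ has level at least $l$. Let $T'$ consist of those with level below $l+\ell$, so that $|T'|\le K_l$. The remaining indices, if any, are all still unselected at some common time of level at least $l+\ell$. Therefore

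$$\|\mathbf x^*_{T_t\setminus T'}\|\le2^{-l-\ell}R_0\le(1-\delta)R_t/12.$$

We also have $\nu\le(1-\delta)R_t/12$ and $R_t\le\|\mathbf x^*-\hat{\mathbf x}^t\|$. Lemma 3 now yields

$$\sqrt{K_l}\,c_t\ge(1-\delta)R_t/2>(1-\delta)2^{-l}R_0/4.$$

Square this and sum over the $n_l$ times of level $l$. Apply Lemma 4, using $R_{t_0}+\nu\le\frac{13}{12}2^{-l}R_0$ at the first such time $t_0$. Whenever $n_l>0$, we obtain

$$n_l^{1-\gamma_+}<10^5K_l/(1-\delta)^4.$$

Since $\alpha_+\ge1$, it follows that $n=\sum_ln_l<(DK)^{\alpha_+}$, contrary to (13). This proves the first bound in (14).

The second bound follows from Lemma 3 with $T'=\emptyset$. Finally, $\epsilon\le\sqrt2\,\epsilon_1$, so under (15) every entry of the error is smaller than $\frac12\min_{i\in\Omega}|x_i^*|$. ∎

For $\delta\le1/2$, we have $\alpha_+-1=\arcsin\delta/\arccos\delta\le\delta$. We may then take

$$n\le C_0K^{1+\delta} \tag{16}$$

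with an absolute constant $C_0$. In particular, $\delta=1/\log K$ allows $n=O(K)$.

A random matrix with independent entries $\pm1/\sqrt M$ satisfies the resulting RIP condition with high probability once $M$ is a sufficiently large multiple of $K\log^2K\log(N/K)$ [11]. For the $K$-iteration condition of [2], the same estimate requires of order $K^2\log(N/K)$ measurements.

### B. Gaussian Noise

If $\mathbf e\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$, a union bound gives $\max_j|\mathbf a_j^T\mathbf e|\le2\sigma\sqrt{\log N}$ with probability at least $1-1/N$. Substituting this into (7) and (14) proves the following.

**Theorem 2.** Suppose that (13) holds with $0<\delta<1$ and that $\mathbf e\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$. With probability at least $1-1/N$,

$$\|\mathbf x^*-\hat{\mathbf x}^n\|\le\frac{39}{(1-\delta)^2}\Big(2\sigma\sqrt{(n+K)\log N}+\eta\Big).$$

On this event, the $K$ largest entries of $\hat{\mathbf x}^n$ in magnitude identify $\Omega$ if $\min_{i\in\Omega}|x_i^*|$ exceeds twice the right-hand side.

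## V. LOWER BOUNDS ON THE NUMBER OF ITERATIONS

In this section, $\boldsymbol\mu=\mathbf x^*$ and $\mathbf e=\mathbf 0$. Let $S$ be the selected set, let $T=\Omega\setminus S$, and let $\mathbf z$ be the estimate (5) minus $\mathbf x^*_S$. Then (6) reads

$$\mathbf r=\mathbf A_T\mathbf x^*_T-\mathbf A_S\mathbf z,\qquad \mathbf p=\mathbf A_S^T\mathbf r,\qquad \mathbf z=\boldsymbol\Gamma_S\mathbf p. \tag{17}$$

We specify $\mathbf A$ through a Gram matrix with unit diagonal and $\|\mathbf A^T\mathbf A-\mathbf I\|\le\delta$. The RIC of every order is then at most $\delta$.

To make $N$ large and $M<N$, take a direct sum with the $N'$ unit vertices of a regular simplex in $\mathbb R^{N'-1}$, and extend $\boldsymbol\Gamma$ by an identity block. For large $N'$, this preserves the RIC bound at any prescribed order. The new atoms have zero correlation with the residual and do not affect the selections described below.

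### A. Isotropic Covariance

The first example adapts the Hilbert matrix construction behind Menshov's theorem on orthogonal series [12].

**Theorem 3.** Let $K\ge2$, $0<\delta<1$ and $L=\lfloor(\delta\log K/(2\pi))^2\rfloor$. There are a matrix with $\|\mathbf A^T\mathbf A-\mathbf I\|\le\delta$, a $K$-sparse signal and $\boldsymbol\Gamma=\tau\mathbf I$ with $\tau>0$, such that CAMP with $\boldsymbol\mu=\mathbf x^*$ and $\mathbf e=\mathbf 0$ selects at least $KL/2$ wrong atoms before completing the support.

*Proof:* Assume $L\ge1$. Take orthonormal correct atoms with coefficients $2>x_1^*>\dots>x_K^*>1$. Take $\lceil K/2\rceil$ groups of $L$ wrong atoms, with all wrong atoms mutually orthonormal. Let each atom of group $i$ have inner product

$$\frac{\delta}{\pi\sqrt L\,(j-i+1/2)}$$

with correct atom $j$. The matrix $[1/(\pi(j-i+1/2))]$ is a section of a Toeplitz operator with unimodular symbol. Hence $\|\mathbf A^T\mathbf A-\mathbf I\|\le\delta$.

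As $\tau\to0$, the residual in (17) tends to $\mathbf A_T\mathbf x_T^*$ for each of the finitely many sets $S$. In this limit, an unselected correct atom $j$ has correlation $x_j^*$. So correct atoms are selected in increasing order of $j$.

When $T=\{i,\dots,K\}$ with $i\le\lceil K/2\rceil$, each atom of group $i$ has limiting correlation at least

$$\frac{\delta}{\pi\sqrt L}\sum_{j=0}^{K-i}\frac1{j+1/2}\ge\frac{\delta\log K}{\pi\sqrt L}\ge2>x_i^*.$$

Thus all of group $i$ is selected before correct atom $i$. These comparisons are strict, so they hold for small $\tau>0$. ∎

### B. Correlated Covariance

Correlations in the prior can turn this logarithmic loss into a power of $K$.

**Theorem 4.** For each $0<\delta<1/\sqrt2$, there is $c>0$ such that the following holds for all sufficiently large $K$. There are a matrix with $\|\mathbf A^T\mathbf A-\mathbf I\|\le\delta$, a $K$-sparse signal and a positive definite $\boldsymbol\Gamma$, such that CAMP with $\boldsymbol\mu=\mathbf x^*$ and $\mathbf e=\mathbf 0$ selects at least $cK^{\alpha_-}$ wrong atoms before completing the support.

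*Proof:* We build a chain of $n$ wrong atoms in which each update makes the next atom the most correlated one. Steps 1–3 construct the chain on $\ell_2(\mathbb Z)$, using the classical Wiener–Hopf factorization of a symbol with jumps [13]. Steps 4–6 realize it with only $O(n^{1-\gamma_-})$ correct atoms. All implied constants depend only on $\delta$.

*Step 1: Parameters.* Let $\beta_1=\gamma_-/2$, so that $\beta_1<1/6$. For $\beta=\beta_1+\mathrm i\beta_2$, put $s=-\mathrm i\cot\pi\beta$. Then $s$ is not real, and

$$-\operatorname{Re}s=\frac{\sinh2\pi\beta_2}{\cosh2\pi\beta_2-\cos2\pi\beta_1}.$$

Comparing power series shows that $\cosh u-\cos u<u\sinh u$ for $u>0$. At $\beta_2=\beta_1$, we therefore have $-2\operatorname{Re}s>1/(\pi\beta_1)=1+1/\delta$. By continuity, we can fix $0<\beta_2<\beta_1$ and $0<d<\delta$ such that

$$a:=-2\operatorname{Re}s-1/d>1.$$

Since $s+1/d=-\overline{(s+a)}$, the positive number $\lambda=1/(d|s+a|^2)$ satisfies

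$$\lambda(1+ds)(a+s)=-1. \tag{18}$$

On $\ell_2(\mathbb Z)$, define the real symmetric operator $\mathbf J$ by

$$J_{jj}=0,\qquad J_{jk}=\frac{2\sin(\pi(j-k)/2)}{\pi(j-k)}\quad(j\ne k).$$

Its symbol is $\operatorname{sgn}\cos\omega$, so $\|\mathbf J\|=1$. It couples only indices of opposite parity. Put

$$\mathbf G=\mathbf I+d\mathbf J,\qquad \boldsymbol\Gamma_0=\lambda(a\mathbf I+\mathbf J).$$

We will use the following stability fact. If $\boldsymbol\Pi$ is an orthogonal projection and real vectors satisfy

$$\mathbf p=\boldsymbol\Pi(\mathbf b-\mathbf G\mathbf z),\qquad \mathbf z=\boldsymbol\Pi(\mathbf m+\boldsymbol\Gamma_0\mathbf p), \tag{19}$$

then $\mathbf z^T\mathbf G\mathbf z+\mathbf p^T\boldsymbol\Gamma_0\mathbf p=\mathbf z^T\mathbf b-\mathbf p^T\mathbf m$. Since $\mathbf G\succeq(1-d)\mathbf I$ and $\boldsymbol\Gamma_0\succeq\lambda(a-1)\mathbf I$,

$$\|\mathbf z\|+\|\mathbf p\|=O(\|\mathbf b\|+\|\mathbf m\|), \tag{20}$$

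uniformly in $\boldsymbol\Pi$. In particular, (19) has exactly one solution when $\boldsymbol\Pi$ has finite rank.

*Step 2: Two sequences.* Using the principal branch, define

$$F(\zeta)=\Big(\frac{1-\zeta}{1+\zeta}\Big)^\beta=\sum_{k\ge0}f_k\zeta^k,\qquad Q(\zeta)=\frac{F(\zeta)}{1-\zeta}=\sum_{k\ge0}q_k\zeta^k,$$

and set $f_k=q_k=0$ for $k<0$. The only singularities on the unit circle are at $\pm1$. By singularity analysis [14, Ch. VI], a singularity $(1\mp\zeta)^{-u}$ contributes $O(k^{\operatorname{Re}u-1})$ to the $k$-th coefficient. Hence

$$f_k=O(k^{\beta_1-1}),\qquad q_k=O(k^{-\beta_1}). \tag{21}$$

The identity $(1-\zeta^2)Q'=(1-2\beta+\zeta)Q$ gives

$$q_0=1,\qquad (k+1)q_{k+1}=(1-2\beta)q_k+kq_{k-1}.$$

The norm $|\zeta|_1=|\operatorname{Re}\zeta|+|\operatorname{Im}\zeta|$ is submultiplicative. With $\kappa=\beta_1-\beta_2\in(0,1/6)$, we have $|q_1|_1=|1-2\beta|_1=1-2\kappa$ and $|q_2|_1\le1-\kappa$. Induction on the recurrence yields

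$$|q_k|_1\le1-\kappa\qquad(k\ge1). \tag{22}$$

*Step 3: The infinite chain.* Under the transform $\mathbf v\mapsto\sum_jv_j\mathrm i^{-j}e^{\mathrm ij\omega}$, the operator $\mathbf J$ becomes multiplication by $\operatorname{sgn}\sin\omega$. Since $(1-e^{\mathrm i\omega})/(1+e^{\mathrm i\omega})=-\mathrm i\tan(\omega/2)$,

$$F(e^{\mathrm i\omega})=\big(\cos\pi\beta-\mathrm i\sin\pi\beta\,\operatorname{sgn}\sin\omega\big)F(e^{-\mathrm i\omega})$$

almost everywhere. The sequence $v_j^t=\mathrm i^jf_{t-j}$ belongs to $\ell_2$ and has transform $e^{\mathrm it\omega}F(e^{-\mathrm i\omega})$. Therefore

$$\big((\mathbf J-s\mathbf I)\mathbf v^t\big)_j=\frac{\mathrm i}{\sin\pi\beta}\,\mathrm i^jf_{j-t}.$$

For $t\ge0$, define

$$\mathbf w^t=\frac{(1+\mathrm i)\sin\pi\beta}{\mathrm id}\sum_{u=1}^t\mathbf v^u,\qquad g_j^t=(1+\mathrm i)\mathrm i^jq_{j-t-1}.$$

Then $\mathbf w^t$ is supported on $j\le t$ and $\mathbf g^t$ on $j>t$. Summing the preceding identity gives, entry by entry,

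$$d(\mathbf J-s\mathbf I)\mathbf w^t=\mathbf g^0-\mathbf g^t. \tag{23}$$

Let $\mathbf P_t$ now project onto the indices $j\le t$. Fix $n\ge1$ and set

$$\begin{aligned}\mathbf z^t&=\operatorname{Re}\mathbf w^t,&\mathbf p^t&=-\operatorname{Re}[(1+ds)\mathbf w^t],\\ \mathbf b&=\mathbf P_n\operatorname{Re}\mathbf g^0,&\mathbf m&=\mathbf P_n\operatorname{Re}[\lambda(1+ds)\mathbf g^0/d].\end{aligned}$$

By (18) and (23),

$$\mathbf G\mathbf z^t=-\mathbf p^t+\operatorname{Re}(\mathbf g^0-\mathbf g^t),\qquad 
\boldsymbol\Gamma_0\mathbf p^t=\mathbf z^t-\operatorname{Re}[\lambda(1+ds)(\mathbf g^0-\mathbf g^t)/d].$$

So for $0\le t\le n$, the pair $(\mathbf z^t,\mathbf p^t)$ solves (19) with $\boldsymbol\Pi=\mathbf P_t$. Moreover, $(\mathbf b-\mathbf G\mathbf z^t)_j=\operatorname{Re}g_j^t$ for $t<j\le n$. For $t<n$, it follows from (22) that

$$|(\mathbf b-\mathbf G\mathbf z^t)_{t+1}|=1,\qquad |(\mathbf b-\mathbf G\mathbf z^t)_j|\le1-\kappa\quad(t+1<j\le n). \tag{24}$$

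The vectors $\mathbf b$ and $\mathbf m$ are supported on $\{1,\dots,n\}$. By (21), their norms are $O(\rho)$, where $\rho=n^{1/2-\beta_1}$.

*Step 4: Compression of the indices $j\le0$.* By (21), $\|\mathbf P_0\mathbf v^t\|=O(t^{\beta_1-1/2})$. The polygonal path through the points $(\mathbf P_0\mathbf z^t,\mathbf P_0\mathbf p^t)$, $0\le t\le n$, thus has length $O(n^{1/2+\beta_1})$. For $0<\epsilon_0<1$, it has an $\epsilon_0$-net of $O(n^{1/2+\beta_1}/\epsilon_0)$ points.

Split both components of each net point into their even-indexed and odd-indexed parts. Let $\mathcal V$ be the span of all these parts. It has an orthonormal basis in which each vector is supported on one parity. Every such vector $\mathbf v$ satisfies $\mathbf v^T\mathbf G\mathbf v=1$.

Let $\mathcal H_t$ be the span of $\mathcal V$ and the coordinate vectors of the indices $1,\dots,t$, and let $\boldsymbol\Pi_t$ be its orthogonal projection. Let $(\bar{\mathbf z}^t,\bar{\mathbf p}^t)$ solve (19) with $\boldsymbol\Pi=\boldsymbol\Pi_t$. By (20), this pair has norm $O(\rho)$.

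The pair $(\boldsymbol\Pi_t\mathbf z^t,\boldsymbol\Pi_t\mathbf p^t)$ is within $\epsilon_0$ of $(\mathbf z^t,\mathbf p^t)$. It therefore solves the same system with $\mathbf b$ and $\mathbf m$ perturbed by $O(\epsilon_0)$. By (20), $\|\bar{\mathbf z}^t-\mathbf z^t\|=O(\epsilon_0)$. Fix $\epsilon_0$, depending only on $\delta$, so that

$$\|\mathbf G(\bar{\mathbf z}^t-\mathbf z^t)\|\le\kappa/4\qquad(0\le t\le n). \tag{25}$$

Because $\beta_1<1/6$, we have $\dim\mathcal V=O(n^{1/2+\beta_1})=O(\rho^2)$.

*Step 5: The instance.* Let $\bar{\mathbf G}$ and $\bar{\boldsymbol\Gamma}$ be the compressions of $\mathbf G$ and $\boldsymbol\Gamma_0$ to $\mathcal H_n$. We write them, and all vectors of $\mathcal H_n$, in the basis just described. There are four kinds of atoms, listed in this order:

- $k$ correct *source* atoms, each with coefficient $1/2$;
- one correct atom labeled $\star$;
- one correct atom for each basis vector of $\mathcal V$;
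- $n$ wrong atoms, labeled $1,\dots,n$.

We call the atoms of the second and third kinds the *head*. Choose a positive $b_\star=O(\rho)$ so large that $\boldsymbol\xi=2\mathbf m/b_\star$ satisfies $\|\boldsymbol\xi\|^2<2\lambda(a-1)$. With $\mathbf 1\in\mathbb R^k$ the all-ones vector, put

$$\mathbf A^T\mathbf A=\begin{bmatrix}\mathbf I&\frac{2b_\star}k\mathbf 1&\frac2k\mathbf 1\mathbf b^T\\[2pt] \frac{2b_\star}k\mathbf 1^T&1&\mathbf 0\\[2pt] \frac2k\mathbf b\mathbf 1^T&\mathbf 0&\bar{\mathbf G}\end{bmatrix},\qquad
\boldsymbol\Gamma=\begin{bmatrix}\mathbf I&\mathbf 0&\mathbf 0\\ \mathbf 0&1&\boldsymbol\xi^T\\ \mathbf 0&\boldsymbol\xi&\bar{\boldsymbol\Gamma}+\frac12\boldsymbol\xi\boldsymbol\xi^T\end{bmatrix}.$$

The Schur complement $\bar{\boldsymbol\Gamma}-\frac12\boldsymbol\xi\boldsymbol\xi^T$ is positive definite, so $\boldsymbol\Gamma$ is too. The Gram matrix has unit diagonal, and

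$$\|\mathbf A^T\mathbf A-\mathbf I\|\le d+2\sqrt{(b_\star^2+\|\mathbf b\|^2)/k}\le\delta$$

whenever $k\ge C_1\rho^2$, for a sufficiently large $C_1=C_1(\delta)$. Give the $h=1+\dim\mathcal V$ head atoms the coefficients $X^h,X^{h-1},\dots,X$, where $X$ is chosen last and is large.

*Step 6: The run of CAMP.* For any selected set $S$, (17) and $\|\mathbf A^T\mathbf A-\mathbf I\|\le\delta$ imply

$$\|\mathbf p+\mathbf z\|^2+\|\mathbf A_{S^c}^T\mathbf r-\mathbf x^*_{S^c}\|^2\le\delta^2(\|\mathbf z\|^2+\|\mathbf x^*_{S^c}\|^2).$$

Since $\mathbf p^T\mathbf z\ge0$, we obtain $\|\mathbf A_{S^c}^T\mathbf r-\mathbf x^*_{S^c}\|\le\delta\|\mathbf x^*_{S^c}\|$. Let $i$ be the unselected head atom with the largest coefficient, and let $j$ be any other unselected atom. As $X\to\infty$,

$$|\mathbf a_i^T\mathbf r|-|\mathbf a_j^T\mathbf r|\ge x_i^*-x_j^*-\sqrt2\,\delta\|\mathbf x^*_{S^c}\|=x_i^*\big(1-\sqrt2\,\delta-o(1)\big).$$

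Since $\delta<1/\sqrt2$, CAMP selects the whole head first when $X$ is large.

Now suppose that $S$ consists of the head and the wrong atoms $1,\dots,t$, where $0\le t<n$. Separate the $\star$ coordinate in (17), and regard the other coordinates as vectors $\mathbf z,\mathbf p\in\mathcal H_t$. The equations are

$$\begin{aligned}p_\star&=b_\star-z_\star,& z_\star&=p_\star+\boldsymbol\xi^T\mathbf p,\\ \mathbf p&=\boldsymbol\Pi_t(\mathbf b-\mathbf G\mathbf z),& \mathbf z&=\boldsymbol\Pi_t\big(\boldsymbol\Gamma_0\mathbf p+(p_\star+\tfrac12\boldsymbol\xi^T\mathbf p)\boldsymbol\xi\big).\end{aligned}$$

The first line gives $p_\star+\frac12\boldsymbol\xi^T\mathbf p=b_\star/2$. The second line is then exactly (19), so $(\mathbf z,\mathbf p)=(\bar{\mathbf z}^t,\bar{\mathbf p}^t)$ and $z_\star=O(\rho)$.

By (24) and (25), wrong atom $t+1$ has absolute correlation at least $1-\kappa/4$. Every later wrong atom has absolute correlation at most $1-3\kappa/4$. Each source atom has correlation

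$$\tfrac12-\tfrac2k\big(b_\star z_\star+\mathbf b^T\bar{\mathbf z}^t\big)=\tfrac12+O(\rho^2/k),$$

which has modulus below $3/4$ after enlarging $C_1$. So CAMP selects wrong atom $t+1$.

By induction, all $n$ wrong atoms are selected before any source atom. The sparsity is $K=h+k$, where $h=O(\rho^2)$ and any integer $k\ge C_1\rho^2$ is allowed. Since $\rho^2=n^{1-\gamma_-}$, the construction works whenever $K\ge C_2n^{1-\gamma_-}$ for some $C_2=C_2(\delta)$. Taking $n=\lfloor(K/C_2)^{\alpha_-}\rfloor$ completes the proof. ∎

### C. Consequences

**Corollary 1.** The upper bound in (2) holds for $0<\delta<1$, and the lower bound holds for $0<\delta<1/\sqrt2$. For any sequence $\delta(K)\in(0,1)$,

$$n^*(K,\delta(K))=O(K)\quad\Longleftrightarrow\quad\delta(K)=O(1/\log K).$$

*Proof:* Theorem 1 with $\epsilon=\eta=0$ gives the upper bound. Theorem 4 gives the lower bound, with small $K$ covered by $n^*\ge K$. In the equivalence, sufficiency follows from (16) and necessity from Theorem 3. ∎

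The selections in Theorems 3 and 4 rest on finitely many strict inequalities, so they survive small perturbations. This has two uses.

*Remark 1 (Correctly specified model).* Keep $\mathbf A$, $\Omega$, $\boldsymbol\mu$ and $\boldsymbol\Gamma$ from either example, and put $\boldsymbol\Lambda=\sigma^2\boldsymbol\Gamma$. Draw $\mathbf x^*_\Omega\sim\mathcal N(\boldsymbol\mu_\Omega,\boldsymbol\Lambda_\Omega)$ and $\mathbf e\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$. As $\sigma\to0$, we have $\mathbf y\to\mathbf A\boldsymbol\mu$ in probability. The same lower bound therefore holds with probability tending to one, although CAMP is given the true mean, covariance and noise level.

*Remark 2 (Zero mean).* The covariance alone can cause the delay. Add one correct atom, orthogonal to all others, with a large coefficient $Z$. For the new signal $\mathbf x'=(Z,\mathbf x^*)$, use zero mean and $\boldsymbol\Gamma'=\mathbf x'\mathbf x'^T+\operatorname{diag}(0,\boldsymbol\Gamma)$.

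The new atom is selected first. Eliminating it from (6) leaves CAMP with mean $Z^2\mathbf x^*/(1+Z^2)$ and with $\boldsymbol\Gamma+\mathbf x^*\mathbf x^{*T}/(1+Z^2)$ in place of $\boldsymbol\Gamma$. The delay thus persists for large $Z$. Here $\eta\le1$, while the smallest coefficient can be made arbitrarily large by first rescaling $\mathbf x^*$.

## VI. CONCLUSION

Given enough iterations, and an RIC below one at the corresponding order, CAMP recovers sparse signals stably for every positive definite covariance. Unlike OMP, it can need a superlinear number of iterations, even when its prior is correct. For small $\delta$, the worst-case exponent is $1+2\delta/\pi+O(\delta^2)$, and $1/\log K$ is the exact order of RIC that guarantees a linear count. The exponents $\alpha_-$ and $\alpha_+$ differ at second order, and we have not determined the exact exponent for fixed $\delta$. The lower bounds use specially constructed instances and do not describe random sensing matrices or typical learned covariances.

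## REFERENCES

[1] A. Adler, "Covariance-assisted matching pursuit," *IEEE Signal Processing Letters*, vol. 23, no. 1, pp. 149–153, 2016.

[2] J. Wang, G. Li, L. Rencker, W. Wang, and Y. Gu, "A RIP-based performance guarantee of covariance-assisted matching pursuit," *IEEE Signal Processing Letters*, vol. 25, 2018.

[3] H. Ge, L. Wang, J. Wen, and J. Xian, "An RIP condition for exact support recovery with covariance-assisted matching pursuit," *IEEE Signal Processing Letters*, vol. 26, 2019.

[4] Q. Mo and Y. Shen, "A remark on the restricted isometry property in orthogonal matching pursuit," arXiv:1201.2733, 2012.

[5] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Transactions on Information Theory*, vol. 57, no. 9, pp. 6215–6221, 2011.

[6] J. Wang and B. Shim, "Exact recovery of sparse signals using orthogonal matching pursuit: How many iterations do we need?" arXiv:1211.4293.

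[7] A. Cohen, W. Dahmen, and R. DeVore, "Orthogonal matching pursuit under the restricted isometry property," arXiv:1506.04779, 2015.

[8] M. Feischl, "Inf-sup stability implies quasi-orthogonality," *Mathematics of Computation*, vol. 91, 2022, arXiv:2008.12198.

[9] T. Gantumur, "Projection geometry and relaxed quasi-orthogonality for inf-sup stable Galerkin methods," arXiv:2609.16265, 2026.

[10] M. Crouzeix and C. Palencia, "The numerical range is a $(1+\sqrt2)$-spectral set," *SIAM Journal on Matrix Analysis and Applications*, vol. 38, no. 2, pp. 649–655, 2017.

[11] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Ch. 9. Birkhäuser, 2013.

[12] D. Menchoff, "Sur les séries de fonctions orthogonales," *Fundamenta Mathematicae*, vol. 4, pp. 82–105, 1923.

[13] A. Böttcher and B. Silbermann, *Analysis of Toeplitz Operators*, 2nd ed. Springer, 2006.

[14] P. Flajolet and R. Sedgewick, *Analytic Combinatorics*. Cambridge University Press, 2009.
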